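\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Tuning flat-top kernel density estimators with circular data: the exact asymptotic trade-off between efficiency and order identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flat-top kernel density estimators exploit any degree of smoothness and attain the parametric rate at band-limited densities, provided that an oracle supplies the smoothing parameter. We determine how closely the data can imitate this oracle when the characteristic function of the kernel is monotone and compactly supported. First, Stone's optimality theorem has no flat-top counterpart, on the circle or on the line. For every estimator, the ratio of its integrated squared error to that of the oracle is almost surely unbounded at a Baire-generic density. Every selector that matches the oracle's mean integrated squared error at all non-uniform band-limited densities loses an unbounded factor at a generic density. Second, on the circle, we find the exact trade-off. A selector that stays asymptotically within a factor $\rho$ of the oracle at all other square-integrable densities can, at best, misidentify the degree $k$ of a trigonometric polynomial with limiting probability $e^{-\gamma k+o(k)}$ near a generic density. We give a formula for $\gamma$ and a selector that attains it. At $\rho=1$, the exponent is zero for the wrapped sinc kernel and positive for the wrapped trapezoid kernel. Finally, correcting one Fourier coefficient yields an estimator whose mean integrated squared error asymptotically matches or beats that of the oracle at every non-uniform square-integrable circular density.
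\end{abstract}

\section{Introduction}
Let $\Theta_1,\Theta_2,\dots$ be independent angles with density $f$ on $[0,2\pi)$. The accuracy of an estimator $\tilde f_n$ based on the first $n$ angles is usually measured by the integrated squared error $\ISE[\tilde f_n]:=\int(\tilde f_n-f)^2$ or by its mean, $\MISE[\tilde f_n]$.

Flat-top kernels have a characteristic function equal to one near the origin, so their bias is not limited by a kernel order \citep{devroye1992,politis1999}. \citet{tsuruta2026} studies their wrapped versions $\hat f_\nu$ on the circle. He shows that a suitable smoothing parameter $\nu$ gives an MISE of order $n^{-1}$ when $f$ is a trigonometric polynomial, and a rate governed by the smoothness of $f$ otherwise. The suitable $\nu$ depends on $f$, and he compares two ways to select it: least squares cross-validation (LSCV) and the empirical rule (ER) of \citet{politis2003}, which \citet{chacon2007} use to estimate the edge of a bounded spectrum. Neither wins throughout. For the wrapped sinc kernel and $n=1000$, the reported MISE of LSCV is about three times that of the ER at the cardioid density, whereas the ER is about 38\% worse at a wrapped skew-normal density. This raises the question of whether any selector can be as good as the oracle everywhere.

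For conventional kernels the answer is yes. \citet{stone1984} proves, for a broad class of compactly supported kernels, that the ISE of LSCV divided by the smallest possible ISE tends to one almost surely at every bounded density. Oracle inequalities cover many other kernels, including flat-top kernels \citep{dalelane2005,rigollet2006,lerasle2016,lacour2017}. However, their remainders are at least of order $n^{-1}$, as is the remainder of \citet{bellec2020} in Gaussian regression. This is the size of the entire flat-top risk at a trigonometric polynomial, so these inequalities do not settle the question.

The question is also a form of the conflict between AIC and BIC \citep{shibata1981,shao1997}. \citet{yang2005} proves that consistent model selection is incompatible with minimax-rate optimality; see also \citet{leeb2008}. The unfavorable parameter in these results changes with $n$. For a fixed parameter, \citet{ing2007}, \citet{liu2011}, and \citet{ding2018} obtain both consistency at finite orders and efficiency at infinite order, under regularity conditions on the infinite-order model.

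We show that, without such conditions, the conflict persists at fixed and arbitrarily smooth densities. Our main result, Theorem \ref{theo: frontier}, measures the conflict exactly. For each efficiency level, it gives the best exponential rate at which the probability of misidentifying the degree can decrease with the degree. The error exponents of \citet{merhav1989} are different in kind, as they concern a fixed order and growing $n$.

Section \ref{sec: properties} presents the impossibility theorems. Section \ref{sec: selectors} introduces a selector, establishes its optimality, and compares the sinc and trapezoid kernels. Section \ref{sec: application} uses the selector to build an estimator that escapes the conflict in the MISE, and Section \ref{sec: conclusion} summarizes. All proofs are collected in the Appendix.

\section{Properties of data-driven flat-top kernel estimators}\label{sec: properties}
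Write $\phi_t=\phi_t(f):=\int f(\theta)e^{it\theta}d\theta$ and $\hat\phi_t:=n^{-1}\sum_{j=1}^ne^{it\Theta_j}$. All results concern the following class of kernels.

\begin{definition}
Let $c\ge1$. A taper is a non-increasing, left-continuous function $g:[0,\infty)\to[0,1]$ with $g=1$ on $[0,1]$, $g<1$ on $(1,\infty)$, and $g=0$ on $(c,\infty)$. Put $g_\nu(t):=g(|t|/\nu)$ for $\nu>0$ and $g_0(t):=1\{t=0\}$. The wrapped flat-top kernel density estimator is
\[
\hat f_\nu(\theta):=\frac1{2\pi}\sum_{t\in\mathbb Z}g_\nu(t)\hat\phi_te^{-it\theta},\qquad \nu=0,1,2,\dots.
\]
For data on the line, $\nu$ ranges over $(0,\infty)$ and the sum is replaced by an integral over $t\in\mathbb R$.
\end{definition}

The sinc kernel has $c=1$. The trapezoid kernel has $c>1$ and $g(u)=(c-u)/(c-1)$ on $[1,c]$. We use the notation
\[
V:=\int_0^\infty g(u)^2du\in[1,c],\qquad b(u):=\{1-g(u)\}^2 .
\]
A density is \emph{band-limited} if $\phi_t=0$ for all large $|t|$. On the circle, $\cT_k$ denotes the densities that are trigonometric polynomials of exact degree $k$.

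A \emph{selector} is a sequence $\hat\nu=\hat\nu_n$ of measurable functions of the sample. We compare it with the oracle through
\begin{equation}
R_n(f):=\inf_\nu\MISE[\hat f_\nu],\qquad Q(f):=\limsup_{n\to\infty}\frac{\MISE[\hat f_{\hat\nu}]}{R_n(f)},\label{eq: Q}
\end{equation}
and call it \emph{efficient} at $f$ if $Q(f)\le1$. The circular uniform density is excluded from this ratio because its oracle risk is zero.

The lower bounds hold in each of the following complete metric spaces $\cD$.
\begin{enumerate}[\textrm{D}1)]
\item On the circle, fix any weights $\omega_t\ge1$. Then $\cD$ consists of the densities with $\sum_{t\ge1}\omega_t|\phi_t|<\infty$, with distance $\sum_{t\ge1}\omega_t|\phi_t(f)-\phi_t(f')|$.
\item On the line, $\cD$ consists of the continuous densities vanishing at infinity, with distance $\|f-f'\|_1+\|f-f'\|_\infty$.
\end{enumerate}
Rapidly growing weights make the densities in D1) as smooth as desired, for example entire. A property holds for \emph{generic} $f$ if it holds on a countable intersection of dense open subsets of $\cD$. Such a set is dense by Baire's theorem. A generic density is not band-limited.

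\begin{theorem}\label{theo: as}
On the circle or the line, let $\tilde f_n$ be any sequence of estimators. Then, for generic $f\in\cD$,
\[
\limsup_{n\to\infty}\frac{\ISE[\tilde f_n]}{\inf_\nu\ISE[\hat f_\nu]}=\infty\qquad\text{almost surely.}
\]
\end{theorem}

All densities in $\cD$ are bounded. Hence the conclusion of \citet{stone1984} fails for flat-top kernels, even if LSCV is replaced by an arbitrary estimator and the limit one by an arbitrary finite constant. The situation for the MISE is more delicate.

\begin{theorem}\label{theo: mean}
Suppose that a selector satisfies one of the following conditions.
\begin{enumerate}[(a)]
\item On the circle or the line, it is efficient at every non-uniform band-limited density.
\item On the circle, there are infinitely many $k$ such that $\Prob_f(\hat\nu>k)\to0$ for all $f\in\cT_k$.
\end{enumerate}
Then $Q(f)=\infty$ for generic $f\in\cD$.
\end{theorem}

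\begin{remark}
Condition (b) covers every consistent estimator of the degree. By Markov's inequality, it also covers the ER with a fixed number of inspected frequencies, as used by \citet{tsuruta2026}. The proof combines local alternatives of the kind used by \citet{yang2005} and \citet{leeb2008} with a category argument, which turns pointwise bounds into locally uniform ones. The role of Baire theory in limiting pointwise estimation is classical \citep{lecam1960}.
\end{remark}

\section{Smoothing parameter selectors}\label{sec: selectors}
From now on the data are circular, and $\cD$ is a space of type D1).

\subsection{A cumulative empirical rule}
The ER stops when the next few empirical coefficients are individually small. The following rule stops when the later coefficients, taken together, give no evidence that the risk could be reduced by more than a factor $\rho$.

\begin{definition}
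Let $\rho\ge1$ and $M\ge1$. For integers $0\le k<m$, put
\[
w_{k,m}(t):=\big[\{1-g_k(t)\}^2-\rho\{1-g_m(t)\}^2\big]_+,\qquad
T_{k,m}:=\sum_{t\ge1}w_{k,m}(t)\,(n|\hat\phi_t|^2-1),
\]
and $\hat H_k:=\sum_{|t|\le k}|\hat\phi_t|^2$. We say that $k\in\{0,\dots,n\}$ is accepted if
\begin{equation}
T_{k,m}\le V(\rho m-k)+M\hat H_k\,m^{5/6}\qquad\text{for all }k<m\le n.\label{eq: rule}
\end{equation}
The cumulative empirical rule (CER) selects the smallest accepted $k$.
\end{definition}

The weights lie in $[0,1]$ and vanish unless $k<t\le cm$, and $k=n$ is always accepted. Selecting the smallest accepted model is the principle of \citet{lepski1990}; see also \citet{spokoiny2019}. For the sinc kernel, $T_{k,m}=\sum_{k<t\le m}(n|\hat\phi_t|^2-1)$ is a partial sum of the type used in the order selection test of \citet{eubank1992}.

\begin{theorem}\label{theo: oracle}
Let $f$ be square-integrable and let $\hat\nu$ be the CER.
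\begin{enumerate}[(a)]
\item If the infimum defining $R_n(f)$ is attained at some $\nu\le n$, as it is for all large $n$, then
\[
\MISE[\hat f_{\hat\nu}]\le\rho R_n(f)+\frac{CM}{n}\{1+nR_n(f)\}^{5/6},
\]
where $C$ depends only on $\rho$, $c$, and $\int f^2$. For fixed $M$, it follows that $Q(f)\le\rho$ whenever $f$ is not band-limited.
\item If $f$ is band-limited, then, uniformly in $1\le M\le\sqrt n$,
\[
\pi n\{\MISE[\hat f_{\hat\nu}]-R_n(f)\}\le C_0/M+o(1),
\]
where $C_0$ depends only on $c$. For fixed $M$ and non-uniform $f$, we have $Q(f)\le1+4C_0/(3M)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\rho=1$ and $M$ large. Theorems \ref{theo: mean} and \ref{theo: oracle} give
\[
\inf_{\hat\nu}\ \sup_f\,Q(f)=1,\qquad\text{and no selector attains the infimum,}
\]
where $f$ ranges over all non-uniform square-integrable densities. Alternatively, let $M=M_n\to\infty$ slowly. The CER is then efficient at all non-uniform band-limited densities and at all $f$ with $nR_n(f)/M_n^6\to\infty$. This parallels the positive results on AIC and BIC cited in the Introduction. Theorem \ref{theo: mean} shows that some restriction on $f$ is necessary.
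\end{remark}

\subsection{Optimal trade-off between efficiency and order identification}
For a selector $\hat\nu$ and $f\in\cT_k$, let
\[
p(f):=\limsup_{n\to\infty}\Prob_f(\hat\nu\ne k).
\]
By Theorem \ref{theo: mean}, this probability cannot always be zero if $Q$ is to remain finite. We now determine how small it can be.

Let $\av{G}:=(2\pi)^{-1}\int_0^{2\pi}G(\theta)d\theta$. Put $\Lambda(z):=-\log(1-z)-z$ for $0\le z<1$ and $\Lambda(z):=\infty$ for $z\ge1$. For a continuous density $f$, write $F:=2\pi f$, and define
\begin{gather}
w_x(u):=[b(u)-\rho\,b(u/x)]_+,\qquad \cL_x(\lambda):=\int_0^\infty\av{\Lambda(\lambda w_x(u)F)}\,du,\notag\\
\gamma(\rho,f):=\inf_{x>1}\ \sup_{\lambda\ge0}\ \{\lambda V(\rho x-1)-\cL_x(\lambda)\}.\label{eq: gamma}
\end{gather}
The function $w_x$ is left-continuous and positive on $(1,x)$. Thus $\cL_x(\lambda)<\infty$ forces
\begin{equation}
\lambda\,\sup w_x\,\max F\le1,\label{eq: lambda}
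\end{equation}
and $0\le\gamma(\rho,f)<\infty$.

\begin{theorem}\label{theo: frontier}
Let $\rho\ge1$.
\begin{enumerate}[(a)]
\item Consider the CER with parameter $\rho$ and any fixed $M$. For every continuous density $f$ and all $f_k\in\cT_k$ converging uniformly to $f$,
\[
\limsup_{k\to\infty}k^{-1}\log p(f_k)\le-\gamma(\rho,f).
\]
\item Consider any selector with $Q\le\rho$ at all densities in $\cD$ that are not band-limited. For generic $f\in\cD$ and all $f_k\in\cT_k$ converging to $f$ in $\cD$,
\[
\liminf_{k\to\infty}k^{-1}\log p(f_k)\ge-\gamma(\rho,f).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The CER satisfies the hypothesis of (b) by Theorem \ref{theo: oracle}. Therefore $\gamma(\rho,f)$ is the optimal exponent at generic $f$, and one selector attains it without knowing $f$. The proof interprets $k\gamma(\rho,f)$ as the smallest Kullback--Leibler cost of a random high-frequency signal that makes $\nu=k$ worse than some $\nu\approx xk$ by the factor $\rho$.
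\end{remark}

\subsection{Comparison of the wrapped sinc and trapezoid kernels}
\begin{theorem}\label{theo: examples}
Let $f$ be a continuous density.
\begin{enumerate}[(a)]
\item For the wrapped sinc kernel, $\gamma(\rho,f)=(\rho-1)\lambda_*$, where
\[
\lambda_*:=\sup\{\lambda\in[0,1/\max F):\ -\av{\log(1-\lambda F)}\le(1+\rho)\lambda\}.
\]
For uniform $f$, $\lambda_*$ is the positive root of $1-\lambda=e^{-(1+\rho)\lambda}$.
\item For any taper, let $\Delta:=\sup_{x>1,\,u>0}\{b(u)-b(u/x)\}/(x-1)\in(0,\infty]$. Then
\[
\frac{V^2}{4c\,\Delta\max F}\le\gamma(1,f)\le\frac{V}{\Delta\max F}.
\]
In particular, $\gamma(1,f)>0$ if and only if $(1-g)^2$ is Lipschitz continuous.
\end{enumerate}
\end{theorem}

\begin{remark}
The trapezoid kernel with $c=2$ has $V=4/3$ and $\Delta=4$, so $1/18\le\gamma(1,f)\max F\le1/3$. It therefore allows exponentially reliable order identification with no loss against its own oracle at densities that are not band-limited. For the sinc kernel, every positive exponent costs efficiency. This agrees with the suggestion of \citet{tsuruta2026}, based on simulations, that the sinc estimator is the more sensitive to the selected parameter.
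\end{remark}

\section{Application: matching the oracle at every non-uniform density}\label{sec: application}
Theorem \ref{theo: mean} concerns estimators of the form $\hat f_{\hat\nu}$. When $f$ is not uniform, the empirical coefficients are correlated, so a coefficient beyond the degree can serve as a control variate. The resulting gain can pay for the occasional over-selection.

\begin{definition}
Let $\hat\kappa:=\max_{1\le t\le n}|\hat\phi_t|^2$, and let $\hat\jmath$ be the smallest $t\ge1$ with $|\hat\phi_t|^2\ge\hat\kappa-n^{-1/4}$. Let $\hat\nu$ be the CER with $\rho=1$ and $M=M_0/(\hat\kappa+n^{-1/4})$, where $M_0\ge2$. If $\hat\nu=0$, put $\hat f^\sharp:=\hat f_0$. Otherwise, put
\[
\hat f^\sharp(\theta):=\hat f_{\hat\nu}(\theta)-\frac1\pi\,\mathrm{Re}\big(\hat\phi_{-\hat\jmath}\,\hat\phi_{\hat\nu+\hat\jmath}\,e^{-i\hat\nu\theta}\big)\,1\{n|\hat\phi_{\hat\nu+\hat\jmath}|^2\le1\}.
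\]
\end{definition}

\begin{theorem}\label{theo: escape}
There is a constant $M_0$, depending only on $c$, such that
\[
\limsup_{n\to\infty}\frac{\MISE[\hat f^\sharp]}{R_n(f)}\le1
\]
for every non-uniform square-integrable circular density $f$. The inequality is strict if $f$ is also band-limited. At the uniform density, $\MISE[\hat f^\sharp]=o(n^{-1})$.
\end{theorem}

\begin{remark}
The $L^2$ projection onto the set of densities does not increase the ISE \citep{glad2003}. Hence Theorem \ref{theo: escape} also holds for an estimator that is non-negative and integrates to one.
\end{remark}

\section{Conclusion}\label{sec: conclusion}
For flat-top kernels with a monotone, compactly supported taper, no selector is efficient at all densities, and no estimator has an almost surely bounded ISE ratio at all densities. On the circle, the CER comes arbitrarily close to universal efficiency in the MISE. At each efficiency level, it has the best order identification exponent at generic densities. A correction of one coefficient closes the remaining gap in the MISE.

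The lower bounds are generic in the sense of category and do not assert a failure at any named parametric density. The exponent $\gamma$ refers to the limit in which first $n$ and then $k$ tends to infinity. The term $m^{5/6}$ in \eqref{eq: rule} was chosen for ease of proof, and we have not examined finite-sample performance. Calibrating this term and extending Theorem \ref{theo: frontier} to the line and the torus remain open.

\begin{appendices}
\section{Proofs}
Put $\beta_t:=\sqrt n\,\phi_t$ and $\xi_t:=\sqrt n(\hat\phi_t-\phi_t)$. Parseval's identity gives
\[
\ell(\nu):=\pi n\,\ISE[\hat f_\nu]=\sum_{t\ge1}\big|g_\nu(t)\xi_t-\{1-g_\nu(t)\}\beta_t\big|^2,
\]
with an integral over $t>0$ on the line. We have $\E|\xi_t|^2=1-|\phi_t|^2$, and $\E|\xi_t|^4$ is bounded by an absolute constant. The $L^2$ norm is denoted by $\|\cdot\|$.

Band-limited densities are dense in $\cD$. On the line, convolve with Fej\'er kernels. On the circle, mix with the uniform density, truncate the Fourier series, and add a small top coefficient. This shows that every non-empty open set meets $\cT_k$ for all large $k$. The MISE of any estimator is lower semicontinuous on $\cD$ by Fatou's lemma, and $R_n$ is upper semicontinuous as an infimum of continuous functions. Hence, for every selector, the sets
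\[
\mathcal E(a,N):=\{f\in\cD:\ \MISE[\hat f_{\hat\nu}]\le aR_n(f)\text{ for all }n\ge N\}
\]
are closed.

The first two proofs use the following perturbation. Let $f_0$ have spectrum in $[-k,k]$, and let $L\ge k$ and $A>0$. Choose an integer $\tau>cL+k$, and put
\begin{equation}
m:=\tau+k,\qquad h(\theta):=f_0(\theta)\cos\tau\theta,\qquad f_n:=f_0+An^{-1/2}h.\label{eq: perturb}
\end{equation}
The spectrum of $h$ lies in $\{cL<|t|\le m\}$. For large $n$, $f_n$ is a density, and $f_n\to f_0$ in $\cD$. Under $f_n$, the estimators $\hat f_k$ and $\hat f_m$ have means $f_0$ and $f_n$, respectively, and integrated variances at most $cm/n$. The likelihood ratio of $n$ observations has second moment at most $(1+A^2/n)^n$ under $f_0$. Thus every event $\Gamma$ determined by these observations satisfies
\begin{equation}
\Prob_{f_n}(\Gamma)^2\le e^{A^2}\Prob_{f_0}(\Gamma).\label{eq: contig}
\end{equation}

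\begin{proof}[Proof of Theorem \ref{theo: as}]
Let $G_{N,l}(f)$ be the event that $\|\tilde f_n-f\|\le N\inf_\nu\|\hat f_\nu-f\|$ at every sample size $n\in[N,l]$. For fixed data, the set of $f$ for which this holds is closed. Therefore
\begin{equation}
\Prob_f\{G_{N,l}(f')\setminus G_{N,l}(f)\}\to0\qquad\text{as }f'\to f.\label{eq: usc}
\end{equation}
The law of $l$ observations is continuous in total variation, so $q_N(f):=\inf_l\Prob_f\{G_{N,l}(f)\}$ is upper semicontinuous. If the conclusion fails at $f$, then $q_N(f)\ge1/N$ for some $N$. It suffices to show that each closed set $\{q_N\ge1/N\}$ has empty interior.

Otherwise, its interior contains a band-limited $f_0$. Use \eqref{eq: perturb} with $L=k$, put $D:=(4Ncm)^{1/2}$, and choose $A>2ND/\|h\|$. Let
\[
\Gamma_n:=G_{N,n}(f_n)\cap\{\sqrt n\|\hat f_k-f_0\|\le D\}\cap\{\sqrt n\|\hat f_m-f_n\|\le D\}.
\]
For large $n$, Markov's inequality gives $\Prob_{f_n}(\Gamma_n)\ge1/(2N)$. By \eqref{eq: contig}, $\Prob_{f_0}(\Gamma_n)\ge\delta:=e^{-A^2}/(2N)^2$. On $\Gamma_n$,
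\[
\sqrt n\|\tilde f_n-f_0\|\ge A\|h\|-ND>ND\ge N\sqrt n\|\hat f_k-f_0\|.
\]
Hence $\Gamma_n\subset G_{N,l}(f_n)\setminus G_{N,n}(f_0)$ for $n\ge l\ge N$. Letting $n\to\infty$ and using \eqref{eq: usc}, we obtain $\delta\le\Prob_{f_0}\{G_{N,l}(f_0)\}-q_N(f_0)$. The right-hand side tends to zero as $l\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo: mean}]
We first show that, for a dense set of band-limited $f_0$, there is $L<\infty$ with
\begin{equation}
\Prob_{f_0}(\hat\nu>L)\to0.\label{eq: bounded}
\end{equation}
This is immediate under (b). Under (a), let $k>0$ be the largest point of the spectrum of $f_0$. Then $\E\ell(k)$ does not depend on $n$, and efficiency gives $\limsup\E\ell(\hat\nu)\le\E\ell(k)$.

On the circle, $\min_{\nu<k}\ell(\nu)\to\infty$ in probability, because $g_\nu(k)<1$ and $\phi_k\ne0$. Hence $\Prob(\hat\nu<k)\to0$. For $\nu\ge k$, monotonicity of $g$ gives
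\[
\ell(\nu)\ge\ell(k)+1\{\nu>k\}\{1-g_k(k+1)^2\}|\xi_{k+1}|^2 .
\]
Since $\ell(k)$ has a bounded second moment, $\E[|\xi_{k+1}|^2;\hat\nu>k]\to0$. The limit law of $\xi_{k+1}$ has no atom at zero, so \eqref{eq: bounded} holds with $L=k$.

On the line, fix $\delta\in(0,k)$. The frequencies in $[k-\delta/2,k]$ show in the same way that $\Prob(\hat\nu\le k-\delta)\to0$. Put $L:=ck+1$. For $\nu>k-\delta$,
\[
\ell(\nu)\ge\int_0^{k-\delta}|\xi_t|^2dt+\int_k^{ck}g_{k-\delta}(t)^2|\xi_t|^2dt+1\{\nu>L\}\int_{ck}^{L}|\xi_t|^2dt .
\]
The sum of the first two terms has a bounded second moment. Its mean is free of $n$ and tends to $\E\ell(k)$ as $\delta\to0$. Hence $\int_{ck}^L\E[|\xi_t|^2;\hat\nu>L]dt\to0$. Each $\xi_t$ in this range has a standard complex normal limit, so Fatou's lemma gives \eqref{eq: bounded}.

Now suppose that some $\mathcal E(N,N)$ has an interior point. Choose $f_0$ in the interior satisfying \eqref{eq: bounded}, and use \eqref{eq: perturb}. By \eqref{eq: contig}, $\Prob_{f_n}(\hat\nu\le L)\to1$. On this event, $\hat f_{\hat\nu}-f_0$ is orthogonal to $h$, so $n\|\hat f_{\hat\nu}-f_n\|^2\ge A^2\|h\|^2$. On the other hand, $nR_n(f_n)\le cm$. Thus $A^2\|h\|^2\le Ncm$, which is false for large $A$. The sets $\mathcal E(N,N)$ are therefore nowhere dense, and they cover $\{Q<\infty\}$.
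\end{proof}

The remaining proofs concern the circle. Put $H:=\sum_{t\in\mathbb Z}|\phi_t|^2=2\pi\int f^2\ge1$ and
\[
B_\nu:=\sum_{t\ge1}\{1-g_\nu(t)\}^2|\beta_t|^2,\qquad r(\nu):=B_\nu+V\nu,\qquad W_{k,m}:=\sum_{t\ge1}w_{k,m}(t)|\beta_t|^2 .
\]
Monotonicity of $g$ gives $V\nu-1\le\sum_{t\ge1}g_\nu(t)^2\le V\nu$ and
\begin{equation}
r(\nu)-H\le\E\ell(\nu)\le r(\nu),\qquad B_k-\rho B_m\le W_{k,m}\le B_k-B_m.\label{eq: basic}
\end{equation}
Finally, let $S_m:=\sum_{1\le t\le cm}|\xi_t|^2$.

\begin{lemma}\label{lem: conc}
For every square-integrable $f$ and every $n$, there is a random variable $U\ge1$ whose $p$th moment is bounded in terms of $p$ and $c$ only, for every $p$, and which has the following property. With $\tilde U:=H^{1/2}U$, for all $0\le k<m\le n$ and $0\le\nu\le n$,
\begin{align}
|T_{k,m}-W_{k,m}|&\le2\tilde UW_{k,m}^{1/2}m^{3/10}+\tilde Um^{4/5},\label{eq: T}\\
|\ell(\nu)-r(\nu)|&\le4\tilde Ur(\nu)^{4/5},\label{eq: loss}\\
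S_m&\le cm+\tilde Um^{4/5}.\label{eq: S}
\end{align}
\end{lemma}

\begin{proof}
We use Talagrand's inequality in the form of \citet{klein2005}. Let $Z$ be the Euclidean norm of a sum of independent centered vectors of norm at most $K$, and let $\sigma^2$ bound the variance of the sum in every unit direction. Then
\[
\Prob(|Z-\E Z|\ge y)\le2\exp\{-y^2/(2\sigma^2+4K\E Z+3Ky)\}.
\]
Apply this to $Z=|\mathsf A\xi|$, where $\xi=(\xi_t)_{1\le t\le cm}$ and $\mathsf A$ is a deterministic contraction. We can take $K=2(cm/n)^{1/2}\le2\sqrt c$, and $\E Z\le(cm)^{1/2}$. The covariance matrix of $\xi$ is dominated by $(\phi_{s-t})$, whose norm is at most $\sum_{|t|\le cm-1}|\phi_t|\le(2cmH)^{1/2}=:\sigma^2$. Hence $\|Z-\E Z\|_{L^p}\le C_p(Hm)^{1/4}$.

Take $\mathsf A$ diagonal or of rank one; in the latter case $\E Z\le\sigma$. For weights $a_t\in[0,1]$ and unit vectors $e$, both indexed by $1\le t\le cm$, we obtain
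\[
\Big\|\sum a_t(|\xi_t|^2-1)\Big\|_{L^p}\le C_pH^{1/2}m^{3/4},\qquad \|e^*\xi\|_{L^p}\le C_pH^{1/2}m^{1/4}.
\]
The first bound also uses $\sum a_t|\phi_t|^2\le\min(cm,H)\le(cmH)^{1/2}$.

For each $m\le n$, use the weights $w_{k,m}$ $(k<m)$, $g_m^2$, and $1$. Use the unit vectors in the directions of $w_{k,m}\beta$ $(k<m)$ and $g_m(1-g_m)\beta$, omitting zero vectors. Divide the two kinds of variables by $H^{1/2}m^{4/5}$ and $H^{1/2}m^{3/10}$, respectively, and let $U$ be the maximum of one and their absolute values. Then $\E U^p\le1+C_p\sum_mm^{1-p/20}<\infty$ for $p>40$. Expanding the squares in $T_{k,m}$ and $\ell(\nu)$ gives the assertions. For \eqref{eq: loss}, we use $\ell(0)=r(0)$ and $r(\nu)\ge\max(B_\nu,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo: oracle}]
(a) Let $r^*:=\min_{\nu\le n}r(\nu)$ and $L:=\min\{n,\lceil(3V\tilde U)^{30}\rceil\}$. Let $\nu^\dagger$ minimize $r$ over $L\le\nu\le n$. Since $B_\nu$ is non-increasing, $1\le r(\nu^\dagger)\le r^*+VL$. For $\nu^\dagger<m\le n$, \eqref{eq: basic} gives $W_{\nu^\dagger,m}\le V(m-\nu^\dagger)$. Then \eqref{eq: T} gives
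\[
T_{\nu^\dagger,m}\le V(m-\nu^\dagger)+3V\tilde Um^{4/5}\le V(m-\nu^\dagger)+m^{5/6}.
\]
Thus $\nu^\dagger$ is accepted, and $\hat\nu\le\nu^\dagger$.

Suppose that $k:=\hat\nu<m:=\nu^\dagger$. By \eqref{eq: S}, $\hat H_k\le2H+4S_m/n\le CU$. Combining \eqref{eq: rule} and \eqref{eq: T} yields $W_{k,m}\le y+2zW_{k,m}^{1/2}$, where $y:=V(\rho m-k)+CMUm^{5/6}$ and $z:=\tilde Um^{3/10}$. Hence
\[
W_{k,m}\le y+2z\sqrt y+4z^2\le V(\rho m-k)+CMU^2m^{5/6}.
\]
By \eqref{eq: basic}, $r(\hat\nu)\le\rho r(\nu^\dagger)+CMU^2r(\nu^\dagger)^{5/6}$, which also holds if $\hat\nu=\nu^\dagger$. Applying \eqref{eq: loss} and $r(\nu^\dagger)\le r^*+CU^{30}$, we obtain the pathwise bound
\begin{equation}
\ell(\hat\nu)\le\rho r^*+CMU^{30}(1+r^*)^{5/6}.\label{eq: path}
\end{equation}
Taking expectations and using \eqref{eq: basic} proves the inequality. The infimum is eventually attained at some $\nu\le n$, because $R_n(f)\to0$ and $\E\ell(\nu)\ge\nu-H$. If $f$ is not band-limited, every fixed $\nu$ has positive bias. Then $nR_n(f)\to\infty$, and so $Q(f)\le\rho$.

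(b) Let $f\in\cT_k$ and $n\ge k$. If some $j<k$ is accepted, then \eqref{eq: rule} for the pair $(j,k)$ gives $|\hat\phi_k|^2=O(M/n)$, since $w_{j,k}(k)>0$. By Hoeffding's inequality, the events $\hat\nu\ge k$ and $\hat H_k\ge H/2$ hold with exponentially high probability. All losses are $O(n^2)$, so we may work on these events.

For $j\ge k$ we have $W_{j,m}=0$. By \eqref{eq: T}, $j$ is accepted once $j+1\ge(2U/M)^{30}$. If $\hat\nu>k$, then $\hat\nu-1$ is not accepted, so $1\le\hat\nu<(2U/M)^{30}$. In that case also $H\le2k+1\le2\hat\nu$. Hence \eqref{eq: S} gives the pathwise bound
\begin{equation}
(1+S_{\hat\nu})\,1\{\hat\nu>k\}\le C'U^{40}\,1\{U>M/2\},\label{eq: over}
\end{equation}
where $C'$ depends only on $c$. The mean of the right-hand side is at most $2C'\E U^{41}/M\le C_0/M$. Since $\ell(\nu)\le S_\nu$ for $\nu\ge k$, we obtain $\E\ell(\hat\nu)\le\E\ell(k)+C_0/M+o(1)$. For large $n$, $\pi nR_n(f)=\E\ell(k)$.

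If $k\ge1$, averaging $f$ over rotations by multiples of $2\pi/k$ gives the density $\{1+2\mathrm{Re}(\phi_ke^{-ik\theta})\}/(2\pi)$. Thus $|\phi_k|\le1/2$ and $\E\ell(k)\ge3/4$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo: frontier}(a)]
Write $\gamma=\gamma(\rho,f)$ and $F_k=2\pi f_k$. We may assume that $\gamma>0$. Fix $k$ and let $n\to\infty$ under $f_k$. For $s,t>k$, we have $\E\xi_s\bar\xi_t=\phi_{s-t}$ and $\E\xi_s\xi_t=0$. Thus $(\xi_t)_{t>k}$ converges in finite-dimensional law to a circularly symmetric Gaussian sequence $(\zeta_t)$. Its covariance is given by the convolution operator $\Sigma$ on $\ell^2(\mathbb Z)$ with symbol $F_k$.

We have already seen that $\Prob(\hat\nu<k)\to0$. By \eqref{eq: T}, the probability that \eqref{eq: rule} fails at $k$ for some $m>L$ tends to zero as $L\to\infty$, uniformly in $n$. Therefore $p(f_k)\le\sum_{m>k}p_m$, where
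\[
p_m:=\Prob\Big\{\sum_tw_{k,m}(t)(|\zeta_t|^2-1)\ge V(\rho m-k)+m^{5/6}\Big\}.
\]
Let $\mathsf W$ be the diagonal operator with entries $w_{k,m}(t)$ for $t\ge1$ and zero otherwise. The Lieb--Thirring trace inequality \citep[see][]{araki1990} gives, for integers $j\ge1$,
\[
\tr(\mathsf W^{1/2}\Sigma\mathsf W^{1/2})^j\le\tr(\mathsf W^{j/2}\Sigma^j\mathsf W^{j/2})=\av{F_k^j}\sum_{t\ge1}w_{k,m}(t)^j .
\]
The centered quadratic form has log-moment generating function $\tr\Lambda(\lambda\mathsf W^{1/2}\Sigma\mathsf W^{1/2})$, and $\Lambda(z)=\sum_{j\ge2}z^j/j$. Put $x:=m/k$ and $y:=V(\rho x-1)$. Chernoff's bound gives, for every $\lambda'\ge0$,
\begin{equation}
-\log p_m\ge\lambda'(ky+m^{5/6})-\sum_{t\ge1}\av{\Lambda(\lambda'w_x(t/k)F_k)}.\label{eq: chernoff}
\end{equation}

Fix $0<\varepsilon<\min(1,\gamma)$. Choose $\lambda=\lambda(x)$ with $\lambda y-\cL_x(\lambda)\ge\gamma-\varepsilon$, and put $\lambda':=(1-\varepsilon)\lambda$. Let $\delta_k:=\|F_k-F\|_\infty$. By \eqref{eq: lambda}, once $\delta_k\le\varepsilon/2$, both $\lambda'w_xF$ and $\lambda'w_xF_k$ lie in $[0,1-\varepsilon/2]$. On this interval $\Lambda$ has Lipschitz constant at most $2/\varepsilon$. The total variation of $w_x$ is at most $1+\rho$, and
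\begin{equation}
\int_0^\infty w_x\le\int_0^\infty\{b(u)-b(u/x)\}du=(x-1)\int_0^\infty(1-b)\le c(x-1)\le cy.\label{eq: intw}
\end{equation}
Hence the sum in \eqref{eq: chernoff} is at most $k\cL_x(\lambda')+(2\lambda/\varepsilon)(1+\rho+k\delta_kcy)$. The power series of $\Lambda$ gives $\cL_x(\lambda')\le(1-\varepsilon)^2\cL_x(\lambda)$. With $\gamma_\varepsilon:=(1-\varepsilon)^2(\gamma-\varepsilon)$, it follows that
\[
-\log p_m\ge k\gamma_\varepsilon+\lambda ky\Big\{\varepsilon(1-\varepsilon)-\frac{2c\delta_k}\varepsilon\Big\}+\lambda\Big\{(1-\varepsilon)m^{5/6}-\frac{2(1+\rho)}\varepsilon\Big\}.
\]
For large $k$, both expressions in braces are positive for every $m>k$, so $p_m\le e^{-k\gamma_\varepsilon}$.

For $m\ge2k$, use \eqref{eq: chernoff} with a small fixed $\lambda'$ and the bound $\Lambda(z)\le z^2$ on $[0,1/2]$. This gives $p_m\le e^{-am}$ with $a>0$ independent of $k$. The two bounds imply $\sum_mp_m=O(ke^{-k\gamma_\varepsilon})$. Letting $\varepsilon\to0$ completes the proof.
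\end{proof}

\begin{proof}[Proof of Theorem \ref{theo: frontier}(b)]
\emph{Step 1: local uniformity.} For each $j$, the closed sets $\mathcal E(\rho+1/j,N)$, $N\ge1$, cover $\cD$ apart from band-limited densities, which form a meager set. By Baire's theorem, the union $O_j$ of their interiors is dense. A generic $f$ is strictly positive and belongs to every $O_j$. Fix such an $f$ and a sequence $f_k\to f$. For each $\rho'>\rho$, there is $N$ such that $f_k$ is interior to $\mathcal E(\rho',N)$ for all large $k$.

\emph{Step 2: duality.} Let $I(a):=a-\log(1+a)$, so that $\sup_{a\ge0}\{za-I(a)\}=\Lambda(z_+)$. For $x>1$, put $\sigma(u,\theta):=\{b(u)-\rho b(u/x)\}F(\theta)$. Write $\iint$ for integration over $[1,cx]\times[0,2\pi)$ against $du\,d\theta/(2\pi)$, and define
\[
\Phi(y):=\inf\Big\{\iint I(\alpha(\sigma)):\ \iint\sigma\alpha(\sigma)\ge y\Big\},
\]
where $\alpha$ ranges over the bounded, continuous, non-negative functions on $\mathbb R$. Since $\sigma>0$ on a set of positive measure, $\Phi$ is finite. It is non-decreasing and convex, hence continuous. The maximizer of $za-I(a)$ over $a\in[0,A]$ is continuous in $z$. Letting $A\to\infty$, monotone convergence shows that the convex conjugate of $\Phi$ equals $\cL_x$ on $[0,\infty)$. Consequently, $\Phi(y)=\sup_{\lambda\ge0}\{\lambda y-\cL_x(\lambda)\}$.

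Given $\varepsilon>0$, we can therefore choose $x$ and $\alpha$ such that
\begin{equation}
\iint\sigma\alpha(\sigma)>V(\rho''x-1),\qquad \iint I(\alpha(\sigma))<\gamma(\rho,f)+\varepsilon\label{eq: primal}
\end{equation}
holds with $\rho''=\rho$. By dominated convergence, \eqref{eq: primal} remains true for some $\rho''>\rho$ when we redefine
\[
\sigma(u,\theta):=d(u)F(\theta),\qquad d(u):=b(u)-\rho''b(u/x).
\]
Fix these choices, fix $\rho'\in(\rho,\rho'')$, and put $m:=\lceil xk\rceil$.

\emph{Step 3: local alternatives.} For a complex vector $\beta=(\beta_t)_{k<t\le cxk}$, put
\[
P_\beta(\theta):=\sum_t\beta_te^{-it\theta},\qquad f_{k,n,\beta}:=f_k+\frac{P_\beta+\bar P_\beta}{2\pi\sqrt n}.
\]
For large $k$, $F_k=2\pi f_k$ is bounded away from zero. For fixed $k$, this model is locally asymptotically normal as $n\to\infty$, with information form
\[
\av{(P_\beta+\bar P_\beta)^2/F_k}=2\av{|P_\beta|^2/F_k}+2\mathrm{Re}\av{P_\beta^2/F_k}.
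\]
All frequencies of $P_\beta^2$ exceed $2k$ in absolute value. The uniform distance from $1/F_k$ to the trigonometric polynomials of degree at most $2k$ tends to zero. Hence the information form is at most $2\beta^*J\beta$, where
\[
\beta^*J\beta:=(1+\varepsilon_k)\av{|P_\beta|^2/F_k}\qquad\text{for some }\varepsilon_k\to0.
\]

Let $\mathsf D:=\mathrm{diag}\{d(t/k)\}$. Choose a $J$-orthonormal basis $(e_i)$ with $\mathsf De_i=\sigma_iJe_i$, and write $\beta=\sum_i\eta_ie_i$. The $\sigma_i$ are bounded uniformly in $k$. We use the generalized Szeg\H{o} theorem \citep{kac1953,garoni2017}. It states that, if $d$ is Riemann integrable and $\mathsf T(G)$ is the Toeplitz matrix with continuous real symbol $G$, then $k^{-1}$ times the eigenvalue counting measure of $\mathsf D+\mathsf T(G)$ converges weakly to the image of $du\,d\theta/(2\pi)$ under $d(u)+G(\theta)$. The number of $\sigma_i>z$ equals the number of positive eigenvalues of $\mathsf D-zJ$, and $J-\mathsf T(1/F)\to0$ in norm. Taking $G=-z/F$ at all $z$ that are not atoms of the law of $\sigma$, we obtain
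\begin{equation}
k^{-1}\sum_i\psi(\sigma_i)\to\iint\psi(\sigma)\qquad\text{for every continuous }\psi.\label{eq: szego}
\end{equation}

For fixed $k$, the power functions of the tests $1\{\hat\nu>k\}$ converge along a subsequence of $n$ to a power function in the limiting Gaussian shift experiment \citep[Chapters 6 and 7, and Theorem 15.1]{vaart1998}. Its information form is at most $2|\eta|^2$. It can therefore be simulated, by adding noise, from independent complex normal variables $X_i\sim\mathcal{CN}(\eta_i,1)$. Thus there is a test $\varphi(X)\in[0,1]$ such that, along the subsequence,
\[
\Prob_{f_{k,n,\beta}}(\hat\nu>k)\to\E_\eta\varphi\qquad\text{for every }\eta .
\]
In particular, $p(f_k)\ge\E_0\varphi$.

\emph{Step 4: efficiency forces power.} Under $f_{k,n,\beta}$, the numbers $r(k)$ and $r(m)$ do not depend on $n$. Since $m\ge xk$, we have $B_k-\rho''B_m\ge\beta^*\mathsf D\beta=\sum_i\sigma_i|\eta_i|^2$. Call $\eta$ \emph{strong} if $\sum_i\sigma_i|\eta_i|^2\ge V(\rho''m-k)$. For strong $\eta$, we have $r(k)\ge\rho''r(m)$.

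By Step 1, $\E\ell(\hat\nu)\le\rho'r(m)$ for large $n$. As in the proof of Theorem \ref{theo: mean}, this implies $\Prob(\hat\nu<k)\to0$. For large $n$, $H$ is bounded independently of $k$ and $\eta$, so \eqref{eq: loss} gives
\[
\rho'r(m)\ge\E\ell(\hat\nu)\ge\Prob(\hat\nu=k)\,r(k)-Cr(k)^{4/5}.
\]
Hence $1-\E_\eta\varphi\le\rho'/\rho''+Ck^{-1/5}$ for every strong $\eta$. There is thus $\delta>0$ such that $\E_\eta\varphi\ge3\delta$ for all large $k$ and all strong $\eta$.

\emph{Step 5: change of measure.} Draw the $\eta_i\sim\mathcal{CN}(0,\alpha_i)$ independently, where $\alpha_i:=\alpha(\sigma_i)$. By \eqref{eq: primal}, \eqref{eq: szego}, and Chebyshev's inequality, $\eta$ is strong with probability tending to one as $k\to\infty$. Under the resulting mixture law $\Pi$ of $X$, we therefore have $\E_\Pi\varphi\ge2\delta$ for large $k$. The log-likelihood ratio of $\Pi$ against $\eta=0$ is
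\[
Y:=\sum_i\Big\{\frac{\alpha_i}{1+\alpha_i}|X_i|^2-\log(1+\alpha_i)\Big\}.
\]
Under $\Pi$, it has mean $\sum_iI(\alpha_i)$ and variance $\sum_i\alpha_i^2=O(k)$. By \eqref{eq: primal} and \eqref{eq: szego}, the event $\Gamma:=\{Y\le k(\gamma(\rho,f)+\varepsilon)\}$ has $\Pi$-probability tending to one. Hence, for large $k$,
\[
p(f_k)\ge\E_0\varphi\ge\E_\Pi[\varphi e^{-Y};\Gamma]\ge\delta e^{-k(\gamma(\rho,f)+\varepsilon)}.
\]
Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo: examples}]
(a) Here $V=1$ and $w_x$ is the indicator of $(1,x]$. The expression in \eqref{eq: gamma} equals
\[
(\rho-1)\lambda+(x-1)\{\rho\lambda-\av{\Lambda(\lambda F)}\}.
\]
This is the Lagrangian for maximizing $(\rho-1)\lambda$ subject to $\av{\Lambda(\lambda F)}\le\rho\lambda$, with multiplier $x-1$. The constraint is convex and holds strictly for small $\lambda>0$, so there is no duality gap. The term in braces is at most $\rho$, so excluding the multiplier zero does not change the infimum. Since $\av F=1$, the constraint is the one defining $\lambda_*$.

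(b) Let $\rho=1$ and $s_x:=\sup w_x\max F$, so that $\inf_x(x-1)/s_x=1/(\Delta\max F)$. By \eqref{eq: lambda}, the supremum in \eqref{eq: gamma} is at most $V(x-1)/s_x$. Conversely, take $\lambda=V/(2cs_x)$. Then $\lambda w_xF\le1/2$, and \eqref{eq: intw} gives $\cL_x(\lambda)\le\lambda^2s_xc(x-1)$. The supremum is therefore at least $V^2(x-1)/(4cs_x)$. Finally, $b$ is constant on $[0,1]$ and on $(c,\infty)$. Hence $\Delta<\infty$ exactly when $b$ is Lipschitz continuous, in which case $\Delta=\operatorname{ess\,sup}_u ub'(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo: escape}]
Let $\kappa:=\max_{t\ge1}|\phi_t|^2$ and $\ell^\sharp:=\pi n\,\ISE[\hat f^\sharp]$. By Hoeffding's inequality, the event $\max_{1\le t\le n}|\hat\phi_t-\phi_t|\le n^{-1/3}$ fails with probability smaller than any power of $1/n$. All losses are $O(n^2)$, so we may work on this event. For large $n$, we have $1\le M\le\sqrt n$. If $\kappa>0$, we also have
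\[
M_0/(2\kappa)\le M\le2M_0/\kappa,
\]
and $\hat\jmath$ equals the smallest $j\ge1$ with $|\phi_j|^2=\kappa$. The pathwise bounds \eqref{eq: path} and \eqref{eq: over} remain valid for random $M$. By construction, $\sqrt{\ell^\sharp}\le\sqrt{\ell(\hat\nu)}+1$.

If $f$ is not band-limited, the assertion follows from \eqref{eq: path} and $r^*\to\infty$. If $f$ is uniform, then $M\ge n^{1/4}$ for large $n$, and $\ell^\sharp\le2(1+S_{\hat\nu})1\{\hat\nu>0\}$. Thus \eqref{eq: over} gives $\E\ell^\sharp\to0$.

Now let $f\in\cT_k$ with $k\ge1$. The event $\hat\nu<k$ is negligible, as before. On $\hat\nu=k$, we have $\ell^\sharp=\ell(k)+D$, where
\[
D:=|\xi_k-\hat\phi_{-j}Z|^2-|\xi_k|^2,\qquad Z:=\xi_{k+j}1\{|\xi_{k+j}|\le1\}.
\]
We have $\E\xi_k\bar\xi_{k+j}=\phi_{-j}$ and $\E\xi_k\xi_{k+j}=0$. In the Gaussian limit, $\xi_{k+j}$ is therefore standard complex normal and independent of $\xi_k-\phi_{-j}\xi_{k+j}$. Since $|D|\le2|\xi_k|+1$ is uniformly integrable,
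\[
\E D\to-\kappa\int_0^1ye^{-y}dy=-(1-2/e)\kappa<-\kappa/4.
\]
On $\hat\nu>k$, we have $\ell^\sharp\le2(1+S_{\hat\nu})$. By \eqref{eq: over}, this event contributes at most $4C_0\kappa/M_0+o(1)$ to $\E\ell^\sharp$. As $\ell(k)+D\ge0$, we conclude that
\[
\limsup_{n\to\infty}\E\ell^\sharp\le\E\ell(k)-\kappa/4+4C_0\kappa/M_0 .
\]
For large $n$, $\E\ell(k)=\pi nR_n(f)$. Any $M_0>\max(2,16C_0)$ gives the strict inequality.
\end{proof}
\end{appendices}

\end{document}
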